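\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\cand}{\mathbb{C}}

\title{A Short Proof of the Coreset Framework for Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $(k,z)$-clustering, one places $k$ centers in a metric space, and each client pays the $z$-th power of its distance to the nearest one. A coreset is a small weighted set on which every placement has nearly its true cost. Cohen-Addad, Saulpic and Schwiegelshohn [STOC'21] proved that a small coreset can be computed whenever the instance has a small approximate centroid set $\cand$.

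This paper gives a complete proof of their theorem in about three pages. The proof needs no rings, groups, cost ranges or chaining, and no net beyond the given set $\cand$. Its only tail bound is Markov's inequality. It also removes the factor $\log^4(1/\eps)$ from the original bound: in linear time and with probability $1-\pi$, we obtain a positively weighted coreset of size
\[O\left(2^{O(z\log z)}\cdot\eps^{-\max(2,z)}\cdot\big(k\log|\cand|+\log(1/\pi)\big)\right).\]
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P$ be a set of clients in a metric space $(X,\dist)$. A \emph{solution} to $(k,z)$-clustering is a tuple $\calS\in X^k$ of centers. Client $p$ pays $\cost(p,\calS):=\dist(p,\calS)^z$, and $\cost(P,\calS)$ is the total payment. The exponents $z=1$ and $z=2$ give $k$-median and $k$-means. When $P$ is large, one would like to replace it by an \emph{$\eps$-coreset}: a small weighted set whose cost is $(1\pm\eps)\cost(P,\calS)$ for every $\calS$.

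The framework of Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS21} reduces this task to discretizing the possible centers. It gave the first coresets of size nearly linear in $k$ for doubling, bounded-treewidth and minor-free metrics. The reduction is easy to use, but its proof is long. Clusters are cut into rings, rings are collected into groups, and three kinds of groups are compressed in three different ways. Inside a group, each solution then splits the clients into tiny, interesting and huge cost ranges.

\textbf{Question.} \emph{How much of this structure does the reduction need?}

We show that one split in the algorithm and one split in the analysis are enough.

\subsection{Our Results}

Throughout, $k$ and $z$ are positive integers and, as in~\cite{CSS21}, $0<\eps<1/3$. We set
\[L:=\frac{8z}{\eps}\qquad\text{and}\qquad \eta:=\frac{\eps}{z\log(z/\eps)}\le\eps .\]

\begin{definition}[\cite{CSS21}]\label{def:centroid}
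Let $\A$ be a solution. A set $\cand\subseteq X$ is an \emph{$\A$-approximate centroid set} for $P$ if each solution $\calS$ has a \emph{proxy} $\calT\in\cand^k$, meaning that
\[|\cost(p,\calS)-\cost(p,\calT)|\le\eta\big(\cost(p,\calS)+\cost(p,\A)\big)\]
for every $p\in P$ with $\min\big(\dist(p,\calS),\dist(p,\calT)\big)\le L\cdot\dist(p,\A)$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $P$ consist of $n$ distinct clients with arbitrary positive weights, and let $\pi\in(0,1)$. Let $\A$ be an $\alpha$-approximate solution, where $\alpha\ge1$ is a constant, and suppose that $P$ has an $\A$-approximate centroid set $\cand$. In time $O(n)$, one can compute a positively weighted subset of $P$ of size
\[O\left(\frac{2^{O(z\log z)}}{\min(\eps^2,\eps^z)}\big(k\log|\cand|+\log(1/\pi)\big)\right)\]
which is an $O(\eps)$-coreset with probability at least $1-\pi$. More precisely, the relative error is at most $12\alpha\eps$, and it is at most $\eps$ once $\eps$ is below a constant depending only on $\alpha$.
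\end{theorem}

This is Theorem~1 of~\cite{CSS21}, without its factor $\log^4(1/\eps)$ and its term $\log\log(1/\eps)$. The conventions are the same. The proof there also concludes with error $O(\eps)$, and its running time also assumes that each client comes with its nearest center in $\A$ and the distance to it. The algorithm uses $\cand$ only through its cardinality.

\subsection{Overview of Our Techniques}

\paragraph{Sampling in pairs.}
If the sample gives each cluster of $\A$ exactly its true weight, then we may subtract from each client's cost the cost of its center in $\A$, and the error does not change. We call the difference the \emph{residual}. As in~\cite{HHLX26,PSS26b}, we get exact weights by sampling two points at a time. Our pairs are drawn directly. One point is sampled by cost among the clients that pay more than the average of their cluster. The other is sampled by weight among the remaining clients, and it takes whatever weight is left.

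\paragraph{Concentration from a pointwise inequality.}
We prove that a function $g$ is estimated well as soon as $g(p)^2\le B\cdot\cost(p,\A)\cdot\psi(p)$ for every client $p$. In our application, $\psi(p)$ is at most twice $\cost(p,\calS)+\cost(p,\A)$. The error bound is allowed to contain the \emph{sampled} sum of $\psi$, which is harmless because that term can be absorbed at the end. In return, the pointwise inequality is all we have to check. We need no range bound, no estimate for individual clusters and no conditioning on a good event.

\paragraph{A union bound over the corners of a box.}
A union bound over the solutions in $\cand^k$ is not enough, because Definition~\ref{def:centroid} says nothing about clients far from both $\calS$ and its proxy $\calT$. These clients have negligible residuals, so we set those to zero. For the other clients of the $i$-th cluster, the residual is close to $\cost(p,\calT)-t_i$, where $t_i$ is the cost in $\calS$ of the cluster's center. The proxy does not determine $t_1,\dots,t_k$, but there is no need to discretize these numbers. The vectors $t$ that satisfy the pointwise inequality form a box, and the sampling error is affine in $t$. So it suffices to control $2^k$ corners for each $\calT$.

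\subsection{Roadmap}
Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:prelims} sets up notation. Section~\ref{sec:algo} gives the algorithm, states three lemmas and deduces Theorem~\ref{thm:main} from them. The lemmas are proved in Sections~\ref{sec:sample} and~\ref{sec:proxy}.

\section{Related Work}\label{sec:related}

Chen~\cite{Che09} introduced sampling guided by an approximate solution. Estimating residuals, and discarding those of far clients, goes back to Feldman and Langberg~\cite{FL11}. The exponent $\max(2,z)$ comes from the variance bound of~\cite{CSS21}, which subtracts a reference cost in each cluster. Lemma~\ref{lem:proxy}(c) is a pointwise form of that calculation.

\paragraph{Coresets via Sensitivity Sampling.}
Bansal et al.~\cite{BCP24} removed the groups from the algorithm for $k$-means and $k$-median. Their analysis, which is aimed at optimal Euclidean bounds, sorts clusters into bands and types and then uses chaining. Prabhu, Schwiegelshohn and Shyam~\cite{PSS26a} showed that $O(\eps^{-2}(k\log(k/\pi)+\log N))$ samples preserve any $N$ fixed $k$-means solutions. This already removes the spurious logarithms in finite metrics. Their proof first establishes an event on which every cluster is well represented, and then treats close and far clusters separately. Prabhu et al.~\cite{PSSW26} make the cluster weights exact by rescaling the sample, at the price of dependent weights.

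\paragraph{Coresets via Two-Point Summaries.}
The closest works, and the simplest analyses we know of, are those of Hu, Huang, Li and Xu~\cite{HHLX26} and of Prabhu, Schwiegelshohn and Shyam~\cite{PSS26b}. Both avoid rings by decomposing each cluster into pairs that match its weight and its cost exactly.

Hu et al.\ bound each draw with H\"older's inequality, sum the squared ranges over the clusters and apply Hoeffding's inequality. They then cover the truncated residuals in a doubling metric, recording scales and cluster cutoffs, and select a representative solution of nearly minimum cost for each element of the cover. This gives size $\tilde O(k^{2-2/z}D\eps^{-2})$ for $z\ge2$ in doubling dimension $D$. For the bound $\tilde O(kD\eps^{-z})$ they invoke~\cite{CSS21}. Prabhu et al.\ treat the more general capacitated problem, using duality, a variance bound and geometric covers.

The use of pairs is due to these two papers, and we allocate pairs to clusters essentially as in~\cite{PSS26b}, whose sampler could replace ours. We simplify this route in three places.
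\begin{itemize}
\item Cost only has to be bounded within a factor $2$, so no decomposition into pairs is computed.
\item One inequality about a single client replaces the range and variance estimates.
\item Convexity replaces the construction of a cover and the choice of representatives. To our knowledge, this way of using Definition~\ref{def:centroid} is new.
\end{itemize}
We do not recover the $k^{2-2/z}$ bound or the capacitated results.

\paragraph{Further Related Work.}
Tail bounds that involve both the observed and the expected sum of squares are known as self-normalized inequalities; see Bercu and Touati~\cite{BT08} and Delyon~\cite{Del09}. The exponential moment computation in Lemma~\ref{lem:conc} is an elementary case of their method.

\section{Preliminaries}\label{sec:prelims}

\subsection{Problem Definitions}
We identify a weighted subset of $P$ with its weight function $\nu:P\to\R_{\ge0}$, and write
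\[\nu[f]:=\sum_{p\in P}\nu(p)f(p)\qquad\text{for } f:P\to\R.\]
Weighted sets are added by adding their weights. The input weights are denoted by $\mu$, and we abbreviate $c_\calS(p):=\cost(p,\calS)$. Thus $\cost(P,\calS)=\mu[c_\calS]$, and $\Omega$ is an $\eps$-coreset if $|\Omega[c_\calS]-\mu[c_\calS]|\le\eps\,\mu[c_\calS]$ for every solution $\calS$.

Let $\A=(a_1,\dots,a_k)$ and $V:=\cost(P,\A)$, so that $V\le\alpha\,\mu[c_\calS]$ for every $\calS$. The cluster $C_i$ consists of the clients whose nearest center is $a_i$, with ties broken arbitrarily. It has total weight $W_i$ and weighted cost $V_i:=\cost(C_i,\A)$.

\subsection{Residuals and Near Clients: Definitions}
Let $\calS$ be a solution, $\calT\in\cand^k$, $t\in\R^k$ and $p\in C_i$.
\begin{itemize}
\item The \emph{residual} of $p$ in $\calS$ is $g_\calS(p):=\cost(p,\calS)-\cost(a_i,\calS)$.
\item The client $p$ is \emph{near} $\calT$ if $\dist(p,\calT)\le L\cdot\dist(p,\A)$. In that case we set
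\[g_{\calT,t}(p):=c_\calT(p)-t_i\qquad\text{and}\qquad\psi_\calT(p):=c_\calT(p)+c_\A(p).\]
\item Otherwise $p$ is \emph{far} from $\calT$, and we set $g_{\calT,t}(p):=0$ and $\psi_\calT(p):=0$.
\end{itemize}

\section{The Algorithm, and Proof of Theorem~\ref{thm:main}}\label{sec:algo}

\subsection{The Algorithm}

\textbf{Input:} The weighted clients, a solution $\A$ with $V>0$, and a positive integer $m$.

For each nonempty cluster $C_i$, let
\[H_i:=\{p\in C_i:\ \cost(p,\A)>V_i/W_i\}\qquad\text{and}\qquad m_i:=\lfloor mV_i/V\rfloor+1.\]
Form $m_i$ \emph{pairs} as follows, with all draws independent.
\begin{enumerate}
\item Draw $v\in H_i$ with probability $\mu(v)\cost(v,\A)/\cost(H_i,\A)$, and let $\omega:=\cost(H_i,\A)/\cost(v,\A)$. If $H_i$ is empty, omit $v$ and let $\omega:=0$.
\item Draw $u\in C_i\setminus H_i$ with probability proportional to $\mu(u)$.
\item The pair consists of $v$ with weight $\omega/m_i$ and $u$ with weight $(W_i-\omega)/m_i$.
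\end{enumerate}
\textbf{Output:} The sum $\Omega$ of all the pairs.

The first lemma lists everything we use about this procedure.

\begin{lemma}\label{lem:pairs}
The algorithm runs in time $O(n+m+k)$. It produces at most $m+k$ independent pairs with positive weights, and:
\begin{itemize}
\item[(a)] $\E\,\Omega(p)=\mu(p)$ for every client $p$;
\item[(b)] $\Omega$ always gives total weight $W_i$ to the cluster $C_i$;
\item[(c)] always $\Omega[c_\A]\le 2V$, and $\nu[c_\A]\le 2V/m$ for every pair $\nu$.
\end{itemize}
\end{lemma}

The second lemma controls the error on one fixed function.

\begin{lemma}\label{lem:conc}
Let $B,\gamma>0$, and let $g:P\to\R$ and $\psi:P\to\R_{\ge0}$ satisfy $g^2\le B\,c_\A\,\psi$ at every client. With probability at least $1-2\exp(-\gamma^2m/(2B))$,
\[|\Omega[g]-\mu[g]|\le\gamma\big(\Omega[\psi]+\mu[\psi]+V\big).\]
\end{lemma}

The third lemma is deterministic, and contains all the geometry. From now on,
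\[B:=625\,z^2\,2^z\,(3L)^{\max(z-2,\,0)}.\]

\begin{lemma}\label{lem:proxy}
Let $\calS$ be a solution with proxy $\calT$, and let $t_i:=\cost(a_i,\calS)$. At every client,
\begin{itemize}
\item[(a)] $|g_\calS-g_{\calT,t}|\le\frac{\eps}{3}\,c_\calS+\eta\,(c_\calS+c_\A)$;
\item[(b)] $\psi_\calT\le2(c_\calS+c_\A)$;
\item[(c)] $g_{\calT,t}^2\le B\,c_\A\,\psi_\calT$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Set
\[\gamma:=\frac{\eps}{100\alpha}\qquad\text{and}\qquad m:=\left\lceil\frac{2B}{\gamma^2}\Big(k\ln(2|\cand|)+\ln\frac2\pi\Big)\right\rceil\ \ge k.\]
Then $m$ is within the size bound of the theorem.\footnote{We may assume $|\cand|\ge2$. Suppose $\cand=\{q\}$, and let $p$ be a client. Definition~\ref{def:centroid} gives $\cost(p,q)\le\eta\,c_\A(p)$ when applied to a solution containing $p$, and $\cost(p,q)\ge(1-2\eta)c_\A(p)$ when applied to $\A$. Since $\eta<1/3$, this forces $p=q$, so $P$ is a single point.}
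If $n\le m$, we return $P$. Otherwise $n>k$, so $V>0$, and we run the algorithm. By Lemma~\ref{lem:pairs}, it takes time $O(n)$ and returns at most $4m$ points with positive weights. Write $\sigma:=\Omega+\mu$.

\textbf{The union bound.}
For $\calT\in\cand^k$, let $Q_\calT$ be the set of vectors $t$ such that $g_{\calT,t}^2\le B\,c_\A\,\psi_\calT$ at every client. A near client of $C_i$ confines $t_i$ to a compact interval, and a far client imposes no constraint. If $C_i$ has no near client, then $g_{\calT,t}$ does not depend on $t_i$, and we drop that coordinate. Hence $Q_\calT$ is either empty or a compact box with at most $2^k$ corners. It does not depend on the sample.

Apply Lemma~\ref{lem:conc} to every $\calT$ and every corner $t$ of $Q_\calT$. There are at most $(2|\cand|)^k$ choices. So, with probability at least $1-\pi$, all of them satisfy
\begin{equation}\label{eq:box}
|\Omega[g_{\calT,t}]-\mu[g_{\calT,t}]|\le\gamma\big(\sigma[\psi_\calT]+V\big).
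\end{equation}
The left side is convex in $t$, and the right side does not depend on $t$. Therefore \eqref{eq:box} then holds for all $\calT\in\cand^k$ and all $t\in Q_\calT$.

\textbf{An arbitrary solution.}
Given $\calS$, take $\calT$ and $t$ as in Lemma~\ref{lem:proxy}. Part (c) of that lemma says that $t\in Q_\calT$. Let $E:=|\Omega[c_\calS]-\mu[c_\calS]|$. The function $c_\calS-g_\calS$ is constant on each cluster, so Lemma~\ref{lem:pairs}(b) and \eqref{eq:box} give
\[E=|\Omega[g_\calS]-\mu[g_\calS]|\le\sigma\big[\,|g_\calS-g_{\calT,t}|\,\big]+\gamma\big(\sigma[\psi_\calT]+V\big).\]
We have $\sigma[c_\calS]\le2\mu[c_\calS]+E$ by the definition of $E$, and $\sigma[c_\A]\le3V$ by Lemma~\ref{lem:pairs}(c). With $\beta:=\eps/3+\eta+2\gamma$, parts (a) and (b) of Lemma~\ref{lem:proxy} now yield
\[E\le\beta\big(2\mu[c_\calS]+E\big)+(3\eta+7\gamma)V,\qquad\text{and so}\qquad
E\le\frac{2\beta+(3\eta+7\gamma)\alpha}{1-\beta}\cdot\mu[c_\calS].\]
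Here $\beta\le1.36\eps<1/2$, so the fraction is at most $12\alpha\eps$. If moreover $\log(1/\eps)\ge100\alpha$, then $\eta\le\gamma$ and $\beta\le0.37\eps$, so the fraction is at most $0.84\eps/0.87<\eps$.
\end{proof}

\section{Sampling in Pairs: Proofs of Lemmas~\ref{lem:pairs} and~\ref{lem:conc}}\label{sec:sample}

\subsection{Weights and Costs of the Pairs}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Some client of $C_i$ pays at most the average $V_i/W_i$, so $C_i\setminus H_i$ is nonempty. When $v$ is drawn, $\cost(v,\A)>V_i/W_i$ and $\cost(H_i,\A)\le V_i$, so $0<\omega<W_i$. Thus all weights are positive. Each pair from $C_i$ has total weight $W_i/m_i$, which proves (b).

In one pair, a client $p\in H_i$ has expected weight $\mu(p)/m_i$ by the choice of $\omega$. Hence $\E\,\omega$ is the total input weight of $H_i$, and $\E[W_i-\omega]$ is that of $C_i\setminus H_i$. Since $u$ is independent of $\omega$, a client $p\in C_i\setminus H_i$ also has expected weight $\mu(p)/m_i$. This proves (a).

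A pair $\nu$ from $C_i$ satisfies
\[\nu[c_\A]\le\frac{\cost(H_i,\A)+W_i\cdot(V_i/W_i)}{m_i}\le\frac{2V_i}{m_i}.\]
These bounds sum to $2V$, and each is at most $2V/m$ because $m_i\ge mV_i/V$. This proves (c).

Finally, $\sum_i m_i\le m+k$. The alias method~\cite{Vos91} samples from a finite distribution in constant time after linear preprocessing, which gives the running time.
\end{proof}

\subsection{Concentration for a Fixed Function}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Every real $y$ satisfies $e^{y-y^2}\le1+y+y^2$. Indeed, $e^y\le1+y+y^2$ for $y\le1$, and the left side is below $1$ for $y>1$.

Let $\lambda:=\gamma m/(2BV)$. For a pair $\nu$, put $Y:=\lambda\,\nu[g]$ and $Z:=\lambda\gamma\,\nu[\psi]$. By the hypothesis on $g$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:pairs}(c),
\[Y^2\le\lambda^2B\,\nu[c_\A]\,\nu[\psi]\le\lambda^2\,\frac{2BV}{m}\,\nu[\psi]=Z.\]
Hence $e^{Y-Z}\le1+Y+Z$, and so $\E\,e^{Y-Z}\le\exp(\E[Y+Z])$. Multiplying over the independent pairs and using Lemma~\ref{lem:pairs}(a), we get
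\[\E\exp\big(\lambda\,\Omega[g-\gamma\psi]\big)\le\exp\big(\lambda\,\mu[g+\gamma\psi]\big).\]
By Markov's inequality, the event $\Omega[g-\gamma\psi]>\mu[g+\gamma\psi]+\gamma V$ has probability at most $e^{-\lambda\gamma V}=\exp(-\gamma^2m/(2B))$. The same argument applies to $-g$.
\end{proof}

\section{From a Solution to its Proxy: Proof of Lemma~\ref{lem:proxy}}\label{sec:proxy}

\begin{proof}
Fix $p\in C_i$. All functions below are evaluated at $p$. Write
\[r:=\dist(p,a_i),\qquad x:=\dist(p,\calS),\qquad y:=\dist(p,\calT),\qquad s:=x+r.\]
The triangle inequality gives $|\dist(a_i,\calS)-x|\le r$. By the mean value theorem,
\begin{equation}\label{eq:mvt}
|g_\calS|\le z\,r\,s^{z-1}.
\end{equation}

\textbf{Far clients: $y>Lr$.}
Here $g_{\calT,t}=\psi_\calT=0$, so only (a) needs proof. We claim that $x\ge Lr/2$. If not, Definition~\ref{def:centroid} applies to $p$ and gives
\[y^z\le(1+\eta)x^z+\eta r^z\le(1+2\eta)(Lr/2)^z\le(Lr)^z,\]
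a contradiction. Thus $r\le\eps x/(4z)$, and \eqref{eq:mvt} gives $|g_\calS|\le\frac\eps4\,e^{\eps/4}x^z\le\frac\eps3\,x^z$.

\textbf{Near clients: $y\le Lr$.}
Definition~\ref{def:centroid} gives
\begin{equation}\label{eq:near}
|g_\calS-g_{\calT,t}|=|x^z-y^z|\le\eta\,(x^z+r^z),
\end{equation}
which proves (a). It also shows that $\psi_\calT=y^z+r^z$ is within a factor $2$ of $x^z+r^z$. This proves (b), and implies
\[s^z\le2^{z-1}(x^z+r^z)\le2^z\psi_\calT\le2^z(y+r)^z\le(3Lr)^z.\]
In particular, $r\le s\le3Lr$. From \eqref{eq:mvt}, \eqref{eq:near} and $\eta L\le8z$, we obtain
\[|g_{\calT,t}|\le z\,r\,s^{z-1}+\eta\,s^z\le25z\,r\,s^{z-1}.\]
We square this bound, and use $r\le s$ if $z\le2$ and $s\le3Lr$ if $z>2$:
\[g_{\calT,t}^2\le625z^2\,r^2s^{2z-2}\le625z^2\,(3L)^{\max(z-2,\,0)}\,r^zs^z\le B\,r^z\,\psi_\calT.\]
Since $r^z=c_\A(p)$, this is (c).
\end{proof}

\end{document}
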